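# Fair Crowdsourcing without the I.I.D. Assumption: Sharp Exponents for Two Groups and Parallel Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourced labels can have different error rates for different social groups. When workers' answers are i.i.d., one label per task is enough to match the best fair mixture of workers. We determine how many labels are needed when the answers form an arbitrary table fixed in advance. In our setting there are two groups, and the group of a task is hidden. Each task is sent to all its workers at once, a random sample of tasks is gold, and final labels are chosen after collection ends. The goal is to come within $\varepsilon$, in accuracy and fairness, of the best fair policy in hindsight. With known priors, the optimal number of labels per task is $\varepsilon^{-1/2+o(1)}$ for false positive rate parity and $\varepsilon^{-3/5+o(1)}$ for error rate parity. With unknown priors, the exponents become $3/5$ and $2/3$. The upper bounds rest on an incidence theorem for segments and planes, and the lower bounds use totally real number fields.

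## 1 Introduction

Human annotators supply many of the labels on which automated decisions are trained. Their mistakes can fall more heavily on one group than on another [1]. Goel and Faltings [2] proposed to correct this during collection. Their requester estimates each worker's error rates on gold tasks. She then solves a linear program to find a distribution over workers whose biases cancel, subject to diversity and budget constraints. The sensitive attribute is needed only on gold tasks.

That method assumes i.i.d. answers and known priors, and its authors left the removal of both assumptions open. The first assumption matters because workers tire, learn and influence each other. A mixture that is balanced today may be biased tomorrow. Online learning does not repair this by itself: a learner who must follow an expert on each task as it arrives cannot always have both equal error rates and vanishing regret [3].

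A data requester has another option. She can buy several labels for a task and decide how to use them when the dataset is complete. We ask how many she must buy. We keep the two groups, hidden attribute and simultaneous assignment of [2], and make the following contributions:

1. We give an algorithm that comes within $\varepsilon$ of the best fair policy in hindsight on every fixed table of answers, provided no group–label pair is rare. Each label on a non-gold task is bought under the diversity and per-label budget constraints. For $n$ workers, the expected number of gold tasks is $O(\varepsilon^{-2}\log(n/\varepsilon))$.

2. We show that its number of labels per task has the optimal exponent. Up to factors $\varepsilon^{o(1)}$, and independently of the size of the crowd, this number is:

| | False positive rate parity | Error rate parity |
|---|---|---|
| Group hidden, priors known | $\varepsilon^{-1/2}$ | $\varepsilon^{-3/5}$ |
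| Group hidden, priors unknown | $\varepsilon^{-3/5}$ | $\varepsilon^{-2/3}$ |
| Group visible | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |

3. We prove the geometric theorem behind these exponents. It extends the minimal distance bound of Cohen, Pohoata and Zakharov [4], which arose from Heilbronn's triangle problem, from points to segments and from the plane to three-dimensional space.

## 2 Related Work

**Fair Data Collection:** The closest work is [2], whose policies and constraints we use. Error rate parity is the equalized odds condition of [5]. Singer et al. [6] study aggregation under demographic parity, with a stochastic model of annotators and access to the sensitive attribute.

**Online Learning:** Impossibility results for immediate decisions appear in [3] for fairness and in [7] for general long-run constraints. Learning from randomly revealed outcomes is studied in [8]. Our collection stage is a form of omniprediction [9, 10], which has also been used for constrained objectives [11]. Training one predictor per loss and combining them with multiplicative weights appears in [12]. These papers mainly bound samples or regret. Our question is how many predictors must be consulted, in parallel, on each instance. Our sampling rule is related to sensitivity sampling [13].

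**Incidence Geometry:** Given $N$ points in the unit square and a line through each, some point is within $N^{-2/3+o(1)}$ of another point's line [4]. From that paper we borrow the rescaling of boxes and the high–low inequality, which goes back to Roth. We replace its multiscale search for an initial estimate by a positivity inequality, a form of an operator inequality of Chen and Siedentop [14]. The planar case of the configuration in our lower bound is not new. The use of parabolas is from [15], and the use of trace-zero algebraic integers is from [16]. We prove all the geometric statements that we need.

## 3 Model

There are $n$ workers and $T$ tasks. Task $t$ has a *type* $j_t=(z_t,y_t)\in\{0,1\}^2$, consisting of its group and its true label. The vector $\hat y_t\in\{0,1\}^n$ lists the answers that the workers would give. The *table* $(j_t,\hat y_t)_{t\le T}$ is fixed in advance and unknown to the requester. Worker $i$ charges $c_i$ per label.

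**Definition 1 (Feasible Policy).** A probability vector $S\in\mathbb R^n$ is feasible if $S[i]\le\beta$ for all $i$ and $\sum_i c_iS[i]\le C$. We assume that the set $\mathcal P$ of feasible policies is nonempty.

A *labeling* is a vector $b\in[0,1]^T$. We identify a policy $S$ with the labeling $b_t=S\cdot\hat y_t$. Let $e_j$ be the coordinate vectors of $\mathbb R^4$, indexed by types, and put
$$R(b)=\frac1T\sum_t b_te_{j_t},\qquad \pi=\frac1T\sum_te_{j_t},\qquad \sigma_{zy}=2y-1 .$$

**Definition 2 (Accuracy and Fairness Gap).** Let $\mathcal Y=\{0\}$ for false positive rate parity and $\mathcal Y=\{0,1\}$ for error rate parity. Then
$$\operatorname{acc}(b)=\pi_{00}+\pi_{10}+\sigma\cdot R(b),\qquad \operatorname{gap}(b)=\max_{y\in\mathcal Y}\Big|\frac{R_{0y}(b)}{\pi_{0y}}-\frac{R_{1y}(b)}{\pi_{1y}}\Big| .$$

**Definition 3 ($k$-Label Algorithm).** For each task in turn, the algorithm uses its earlier observations and its own randomness to choose at most $k$ feasible policies. It draws one worker from each and receives their answers together. Then, independently with probability $G/T$, the task is gold, and its type and all $n$ answers are revealed. After the last task, the algorithm outputs $b\in\{0,1\}^T$.

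As in [2], the budget applies to each label, and gold tasks are outside the budget. The benchmark buys one label per task, so $k$ is the factor by which the per-task budget grows. The group is *visible* if the algorithm also sees $z_t$ before choosing its policies. Otherwise it is *hidden*.

**Definition 4 ($\varepsilon$-Optimal Labeling).** Given $\alpha\ge0$, a labeling $b$ is $\varepsilon$-optimal if, for every $S\in\mathcal P$ with $\operatorname{gap}(S)\le\alpha$,
$$\operatorname{gap}(b)\le\alpha+\varepsilon\quad\text{and}\quad\operatorname{acc}(b)\ge\operatorname{acc}(S)-\varepsilon .$$

Fix $\tau\in(0,1/5]$. A table is *admissible* if $\pi_j\ge\tau$ for every type. When priors are *known*, the algorithm is given a distribution $\pi^\circ$, and admissibility also requires $\|\pi-\pi^\circ\|_\infty\le\varepsilon^2$.

**Definition 5 (Dimension of a Setting).** If the group is hidden, let $W\subseteq\mathbb R^4$ be spanned by $\sigma$ and the following vectors, for $y\in\mathcal Y$:

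- $e_{0y}/\pi^\circ_{0y}-e_{1y}/\pi^\circ_{1y}$, if priors are known;
- $e_{0y}$ and $e_{1y}$, if priors are unknown.

Put $d=\dim W$. If the group is visible, put $d=2$.

Thus $d\in\{2,3,4\}$, and every entry of the table in Section 1 equals $\varepsilon^{-d/(d+2)}$. We write $|\cdot|$ for the Euclidean norm and $\lesssim$ for an inequality up to a constant factor.

## 4 Finding a Near-Optimal Labeling

The requester does not know which direction in $W$ will matter at the end. She therefore trains a policy for every direction in a net. Asking one worker for each direction would be expensive, so she asks a few and fills in the remaining answers.

**Definition 6 (Completion Scheme).** Let $u_1,\dots,u_N\in\mathbb R^d$ be nonzero, with $\sum_l|u_l|\le1$. A completion scheme reads a random set of entries of $f\in\{0,1\}^N$, chosen independently of $f$, and outputs $a\in\{0,1\}^N$. It has bias at most $\varepsilon$ if, for every $f$,
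$$\Big|\mathbb E\sum_l(a_l-f_l)u_l\Big|\le\varepsilon .$$

One sampled entry already gives an unbiased estimate of $\sum_lf_lu_l$. The difficulty is that the estimate must come from actual labels $a_l$.

Let $\varepsilon_1$ be a small constant multiple of $\varepsilon$. Take an $\varepsilon_1$-net $\lambda_1,\dots,\lambda_N$ of the unit sphere of $W$, with $N\lesssim\varepsilon_1^{-d}$. The algorithm keeps policies $S_{t,l}\in\mathcal P$ and a probability vector $w_t\in\mathbb R^N$. Each is maintained by follow-the-regularized-leader with the entropy regularizer [17].

1. On task $t$, run a completion scheme with bias $\varepsilon_1$ for the vectors $u_l=w_{t,l}\lambda_l$. The entry $f_l$ is the answer of a worker drawn from $S_{t,l}$, and is bought only if the scheme reads it. Store the output $a_t$.

2. If the task is gold, give learner $l$ the reward function $S\mapsto\lambda_l[j_t]\,S\cdot\hat y_t$. Give the learner of $w_t$ the reward vector
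$$g_{t,l}=\lambda_l[j_t]\,(S_{t,l}\cdot\hat y_t-a_{t,l}).$$

3. At the end there are $N$ candidate labelings $a^l=(a_{t,l})_t$. Define $\hat R$ and $\hat\pi$ like $R$ and $\pi$, but sum over gold tasks and divide by $G$. Solve the following linear program over $b\in\operatorname{conv}\{a^1,\dots,a^N\}$:
$$\max\ \sigma\cdot\hat R(b)\quad\text{subject to}\quad\Big|\frac{\hat R_{0y}(b)}{\hat\pi_{0y}}-\frac{\hat R_{1y}(b)}{\hat\pi_{1y}}\Big|\le\alpha+\frac\varepsilon2\quad(y\in\mathcal Y).\tag{1}$$

4. Round each $b_t$ independently to a binary label with mean $b_t$. If (1) has no solution, output anything.

If the group is visible, run steps 1 and 2 separately for each group $z$, with $W=\operatorname{span}(e_{z0},e_{z1})$. Program (1) then chooses one mixture of candidates per group.

### 4.1 Estimates of the Unseen Answers

Let $\mathcal Z=\{\sum_la_lu_l:a\in[0,1]^N\}$, let $B$ be the unit ball, and write $\lambda_l=u_l/|u_l|$. Fix a small $\eta>0$.

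Let $\rho_l$ be the largest $\rho$ such that, for every vertex $x$ of $\mathcal Z$, at least one of $x\pm\rho\lambda_l$ lies in $\mathcal Z+\eta B$. Flipping the $l$-th coefficient of a vertex stays in $\mathcal Z$, and $\mathcal Z$ has diameter at most $1$. Hence $\max(\eta,|u_l|)\le\rho_l\le2$. The sampling probabilities are
$$q_l=|u_l|/\rho_l .$$

Let $L$ be a large constant times $\log(1/\eta)$. Start at any vertex and perform $\lceil L\log(1/\eta)\rceil$ rounds. A round from the vertex $x=\sum_la_lu_l$, where $a\in\{0,1\}^N$, goes as follows.

- Put $K=\mathcal Z+\eta B-x$ and $v_l=(1-2a_l)u_l$. Let $J=\{l:v_l/q_l\notin2dK\}$. Obtain $a'$ from $a$ by flipping the entries in $J$.
- Take a fresh set $A$ that contains each $l$ independently with probability $q_l$. Compute
$$Y=\sum_{l\in J}v_l+\sum_{l\in A}(f_l-a'_l)\frac{u_l}{q_l}.$$
- Project $x+Y/L$ onto $\mathcal Z$, and move to a random vertex whose mean is this projection.

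The output is the coefficient vector of the last vertex. The sets $A$ depend on neither $f$ nor the current vertex, so they are drawn beforehand and read at once. If their total size exceeds twice its mean plus $\log(1/\eta)$, the scheme reads nothing and outputs $0$.

## 5 Theoretical Analysis

Two questions remain:

1. How many labels per task does this algorithm need?
2. Could another algorithm in the same model use substantially fewer?

**Theorem 1.** *Fix a setting of dimension $d$ and $\kappa>0$. There is a constant $C_0=C_0(\kappa,\tau)$ with the following property. Let $\varepsilon\le1/C_0$ and $\delta\in(0,1/2)$, put $G=C_0\varepsilon^{-2}\log(n/(\varepsilon\delta))$, and let $T\ge G$. The algorithm of Section 4 uses*
$$k\le C_0\,\varepsilon^{-\frac d{d+2}-\kappa}$$
*labels per task. For every $\mathcal P$, every $\alpha$ and every admissible table, its output is $\varepsilon$-optimal with probability at least $1-\delta$.*

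Neither $k$ nor $G$ grows with the number of tasks.

**Theorem 2.** *Fix a setting of dimension $d$, $\kappa>0$ and $\beta\in(0,1]$. For every sufficiently small $\varepsilon$ there is a crowd size $n$ such that the following holds with $\alpha=\varepsilon$, all costs equal to $C$, and uniform $\pi^\circ$ if priors are known. As $T\to\infty$, every algorithm with $G=o(T)$ and*
$$k\le\varepsilon^{-\frac d{d+2}+\kappa}$$
*fails to be $\varepsilon$-optimal on some admissible table with probability at least $1/2-o(1)$.*

The hard tables have independent rows whose distribution changes only once. With known priors, the types are even i.i.d. uniform.

The exponent comes from the following geometric problem.

**Definition 7 ($h$-Isolated Family).** A family of triples $(\lambda_i,p_i,\Delta_i)$ of vectors in $\mathbb R^d$ is $h$-isolated if $|\lambda_i|=1$, $|p_i|\le1$, $|\Delta_i|\le1$, and
$$\lambda_i\cdot p_i=0,\qquad\lambda_i\cdot\Delta_i=h,\qquad|\lambda_j\cdot\Delta_i|\le|\lambda_j\cdot p_i|+h/10\quad(j\ne i).$$

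In words, the segment with ends $p_i\pm\Delta_i$ crosses the hyperplane $\lambda_i^\perp$ with margin $h$, and crosses no other with margin above $h/10$. Its ends describe two kinds of task that only worker $i$ can usefully tell apart.

**Theorem 3.** *Let $d\in\{2,3,4\}$ and $\kappa>0$. For $h\in(0,1]$, an $h$-isolated family in $\mathbb R^d$ has $O_\kappa(h^{-d/2-\kappa})$ members.*

Taking $\Delta_i=h\lambda_i$ and $d=3$ recovers the distance bound of [4]. For $d=4$ it shows that, given $N$ points in the unit cube and a plane through each, some point is within $N^{-1/2+o(1)}$ of another point's plane. We do not know an earlier proof of this case.

The link to labels is as follows. Missing one of $N\approx h^{-d/2}$ such workers costs about $h/N$. Setting $h/N=\varepsilon$ gives $N\approx\varepsilon^{-d/(d+2)}$.

We prove Theorem 3 in Appendix A, Theorem 1 in Appendices B and C, and Theorem 2 in Appendix D.

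## 6 Conclusions and Future Work

For two groups, fair data collection needs neither i.i.d. answers nor known priors, provided that the requester buys several labels per task and postpones her decisions. We found the optimal exponent for the number of labels under parallel assignment.

Several questions remain. Our proof of Theorem 3 uses $d\le4$, so it does not settle error rate parity for three or more hidden groups. It also uses compactness, so its constants are not explicit and the factor $\varepsilon^{o(1)}$ is undetermined. The lower bound uses correlated workers who are asked simultaneously, and other models may be cheaper. We have not optimized running time or tested the method on data.

## Appendix A. Isolated Families

Notation in this appendix is local. In an $h$-isolated family, the vectors $\lambda_i$ are $h/3$-separated. The family therefore has $O(h^{-(d-1)})$ members, which proves the case $d=2$. From now on, let $r=d-2\in\{1,2\}$.

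A triple $g=(x,\theta,t)\in\mathbb R^r\times\mathbb R^r\times\mathbb R$ represents the point $(x,t)$ and the hyperplane through it with slope $\theta$ and intercept $b=t-\theta\cdot x$. The height of the point of $g$ above the hyperplane of $g'$ is
$$M(g,g')=t-t'-\theta'\cdot(x-x')=t-\theta'\cdot x-b'.$$

For $u,w\in(0,1]$, the *$(u,w)$-box* centered at $g_0$ is
$$\{g:\ |x-x_0|\le u,\ |\theta-\theta_0|\le w,\ |M(g,g_0)|\le uw\}.$$
The *unit box* is the $(1,1)$-box centered at $0$. The rescaling
$$g\mapsto\Big(\frac{x-x_0}u,\ \frac{\theta-\theta_0}w,\ \frac{M(g,g_0)}{uw}\Big)$$
maps the first box to the unit box and divides $M$ by $uw$. The preimage of a $(u',w')$-box is a $(uu',ww')$-box.

Rescaling also gives a *covering fact*. For a constant $A$ and $s\ge uw$, the set
$$\{|x-x_0|\le Au,\ |\theta-\theta_0|\le Aw,\ |M(g,g_0)|\le As\}$$
is covered by $O_A(s/(uw))$ boxes of shape $(u,w)$.

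**Lemma 1 (High–Low Inequality).** *Let $\mu$ be a finite measure on a fixed bounded set, with total mass $\|\mu\|$, and let $\Xi\ge1$. Suppose that all $(1/\Xi,1)$-boxes and $(1,1/\Xi)$-boxes have mass at most $m$. For measurable functions with $|a|,|a'|\le1$,*
$$\int_{\Xi\le|\xi|\le2\Xi}\Big|\iint a(g)a'(g')e^{i\xi M(g,g')}\,d\mu\,d\mu\Big|\,d\xi\lesssim\Xi^{d/2}\|\mu\|m .$$

*Proof.* Choose a Schwartz function $\chi$ on $\mathbb R^r$ with compactly supported Fourier transform and $\chi\ge1$ on the range of $\theta$. Let $\nu_1$ be the image of $a\mu$ under $g\mapsto(x,t)$. Let $\nu_2$ be the image of $a'\mu/\chi(\theta)$ under $g\mapsto(\theta,b)$.

By the covering fact, both have variation $O(m)$ on every ball of radius $1/\Xi$. Majorizing by a Gaussian and expanding the square gives
$$\int_{B'}|\hat\nu_i|^2\lesssim\Xi^{r+1}\|\mu\|m\tag{2}$$
for every ball $B'\subset\mathbb R^{r+1}$ of radius $\Xi$.

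The double integral equals $\int F_\xi(\theta)e^{-i\xi b}\,d\nu_2$, where $F_\xi(\theta)=\chi(\theta)\hat\nu_1(\xi\theta,-\xi)$. The Fourier transform of $F_\xi$ is supported in $|y|\lesssim\Xi$. So the modulus of the double integral is at most a constant times
$$\|F_\xi\|_2\Big(\int_{|y|\lesssim\Xi}|\hat\nu_2(y,\xi)|^2dy\Big)^{1/2}.$$
The substitution $y=\xi\theta$, the decay of $\chi$ and (2) give $\int\|F_\xi\|_2^2\,d\xi\lesssim\Xi\|\mu\|m$ over our range of $\xi$. Cauchy–Schwarz in $\xi$ and (2) finish the proof. ∎

Put $U(x)=|x|^{-r/2}$ and $V(g,g')=U(x-x')U(\theta-\theta')$.

**Lemma 2 (Positivity).** *Let $\mu$ be a finite measure with bounded support and $\iint V\,d\mu\,d\mu<\infty$. For every $\xi\ne0$,*
$$\operatorname{Re}\iint Ve^{i\xi M}\,d\mu\,d\mu\ge0 .$$

*Proof.* For $c>0$, let $\psi(x)=c+|x|^{r/2}$ and $U_c=1/\psi$. Since $r/2\le2$, the kernels $\psi(x)+\psi(x')-\psi(x-x')$ and $U_c(x-x')$ are positive semidefinite (Schoenberg; see [18, Chapter 3]). By the Schur product theorem, so is
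$$\big(U_c(x)+U_c(x')\big)U_c(x-x')=U_c(x)U_c(x')\Big[1+\big(\psi(x)+\psi(x')-\psi(x-x')\big)U_c(x-x')\Big].$$
Fix $z\in\mathbb R^r$, and test this kernel at the points $x+z$ with coefficients $e^{i\xi(\theta\cdot z-b)}$. The two terms on the left give complex conjugates, so
$$\operatorname{Re}\iint U_c(x+z)U_c(x-x')\,e^{i\xi((\theta-\theta')\cdot z-b+b')}\,d\mu\,d\mu\ge0 .$$
Multiply by $e^{-\rho|z|^2}$, integrate in $z$, and let $c\to0$ by dominated convergence.

The Fourier transform of $U$ is $c_rU$ with $c_r>0$. Hence $\int U(x+z)e^{i\zeta\cdot z-\rho|z|^2}dz$ is the convolution of $c_rU(\zeta)e^{-i\zeta\cdot x}$ with a centered Gaussian density. It is $O(U(\zeta))$ uniformly in $\rho$. As $\rho\to0$, it tends to $c_rU(\zeta)e^{-i\zeta\cdot x}$ for $\zeta\ne0$.

Take $\zeta=\xi(\theta-\theta')$ and apply dominated convergence again. The resulting phase is $\xi\big(-(\theta-\theta')\cdot x-b+b'\big)=-\xi M$. Its sign does not affect the real part. ∎

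Fix a smooth even function $\varphi\ge0$ supported in $[-1/10,1/10]$, with $\int\varphi=1$ and $\hat\varphi\ge0$. Write $\varphi_s=\varphi(\cdot/s)/s$.

**Lemma 3.** *Let $\gamma>d/2$. Let $\mu\ne0$ be a measure on the unit box that gives mass $O((uw)^\gamma)$ to every $(u,w)$-box. Under $\mu\times\mu$, the variable $M$ has an integrable characteristic function, and its continuous density is positive at $0$.*

*Proof.* Integrability follows by summing Lemma 1 over dyadic $\Xi$. We next show that, for all $s>0$ and $u,w\in(0,1]$,
$$(\mu\times\mu)\{|x-x'|\le2u,\ |\theta-\theta'|\le2w,\ |M|\le s\}\lesssim s\,(uw)^{\gamma-1}.\tag{3}$$
For $s\ge uw$, fix $g'$ and use the covering fact.

For $s<uw$, consider the sets
$$E=\{|x-x_0|\le Au,\ |\theta-\theta_0|\le Aw,\ |M(g,g_0)|\le Auw\},\qquad g_0\in u\mathbb Z^r\times w\mathbb Z^r\times uw\mathbb Z .$$
They have bounded overlap. For a large constant $A$, each pair counted in (3) lies in one of them, because
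$$M(g,g_0)=M(g,g')+M(g',g_0)+(\theta'-\theta_0)\cdot(x-x').$$
The rescaled restriction of $\mu$ to $E$ gives mass $O((uw)^\gamma(u'w')^\gamma)$ to each $(u',w')$-box. By Lemma 1, its density of $M$ is $O(\mu(E)(uw)^\gamma)$. So $E$ contributes $O(\mu(E)(uw)^\gamma s/(uw))$. Summing over $E$ proves (3).

Since $\gamma-1>r/2$, a dyadic decomposition and (3) show that $V$ is integrable. By Fourier inversion and Lemma 2,
$$\iint V\varphi_s(M)\,d\mu\,d\mu=\frac1{2\pi}\int\hat\varphi(s\xi)\operatorname{Re}\iint Ve^{i\xi M}\,d\mu\,d\mu\,d\xi\ \ge\ c>0\tag{4}$$
for all small $s$. Here the integrand is nonnegative everywhere. It is bounded below near $\xi=0$ because $M$ is bounded.

Suppose the density of $M$ vanished at $0$. Split the left side of (4) according to $u<|x-x'|\le2u$ and $w<|\theta-\theta'|\le2w$, for dyadic $u,w\le1$. Each piece tends to $0$ with $s$, since $V$ is bounded on it. By (3), each piece is $O((uw)^{\gamma-d/2})$, and these bounds are summable. The left side therefore tends to $0$, contradicting (4). ∎

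**Proof of Theorem 3.** Suppose there are $h$-isolated families with at least $h^{-d/2-\kappa}$ members, along a sequence $h\to0$. Fix $\gamma\in(d/2,d/2+\kappa)$. We construct a measure that contradicts Lemma 3.

*Step 1: coordinates.* Scale each $p_i$ up to unit length. If $p_i=0$, replace it by any unit vector orthogonal to $\lambda_i$. This preserves isolation. Keep a constant fraction of the family for which $(p_i,\lambda_i)$ is within $0.01$ of one orthonormal pair, and take that pair as the first and last coordinate vectors. Write
$$p_i=c_i(1,x_i,t_i),\qquad\lambda_i=c_i'(-b_i,-\theta_i,1),\qquad\Delta_i=a_i(1,x_i,t_i)+(0,v_i,s_i).$$
Here $c_i,c'_i\in[0.99,1]$, $|a_i|\le1$, $|v_i|\le2$, $|\theta_i|\le0.02$, and $g_i=(x_i,\theta_i,t_i)$ lies in the unit box. With $M_{ij}=M(g_i,g_j)$,
$$\lambda_j\cdot p_i=c_ic_j'M_{ij},\qquad\frac{\lambda_j\cdot\Delta_i}{c'_j}=a_iM_{ij}+\frac h{c'_i}-(\theta_j-\theta_i)\cdot v_i .$$
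Call $(i,j)$ *close* if $i\ne j$ and $|M_{ij}|\le h/10$. Isolation implies that close pairs satisfy
$$h/2\le(\theta_j-\theta_i)\cdot v_i\le2h.\tag{5}$$

A set in which all ordered pairs are close has at most $9^{r+1}$ members. Indeed, the rows of the matrix $((\theta_j-\theta_i)\cdot v_i)_{ij}$ lie in a space of dimension at most $r+1$. They have sup norm at most $2h$ and are $h/2$-separated, so the volume bound applies.

If $|v_i|<h$, no pair $(i,j)$ is close. Pigeonhole the lengths and directions of the other $v_i$, losing a factor polylogarithmic in $1/h$. Then apply a common orthogonal map to $x$ and $\theta$. We obtain a fixed unit vector $e$, unit vectors $e_i=e+o(1)$ and a number $\ell=\ell(h)>0$ such that all remaining close pairs satisfy
$$\ell\le(\theta_j-\theta_i)\cdot e_i\le8\ell.\tag{6}$$
The number of remaining members, multiplied by $h^\gamma$, tends to infinity.

*Step 2: a regular limit.* Among all $(u,w)$-boxes with $uw\ge h$, choose one for which the number of members divided by $(uw)^\gamma$ is at least half its supremum. Comparison with the unit box shows that the number of members in the chosen box tends to infinity.

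Rescale this box and put $\delta=h/(uw)$. Close pairs are now those with $|M|\le\delta/10$, and (6) holds with a new $\ell$. The unit box is covered by $O(\delta^{-2r-1})$ sets in which all pairs are close. Each holds $O(1)$ members, so $\delta\to0$.

Let $\mu_h$ be the uniform probability measure on the rescaled members. By our choice of box, it gives mass at most $2(u'w')^\gamma$ to each $(u',w')$-box with $u'w'\ge\delta$.

Pass to a subsequence on which either $\ell\to0$ or $\ell\ge\ell_0>0$. In the second case, restrict $\mu_h$ to a $\theta$-cube of diameter below $\ell_0$ that carries a fixed fraction of the mass. No close pairs then remain. In both cases,
$$|(\theta_j-\theta_i)\cdot e|=o(1)\quad\text{uniformly over close pairs.}\tag{7}$$
Pass to a weak limit $\mu\ne0$. By the covering fact, $\mu$ satisfies the hypothesis of Lemma 3.

The variable $\theta\cdot e$ has no atoms under $\mu$. Indeed, a level set within the unit box is covered by $O(w^{-r})$ boxes of shape $(1,w)$, so its mass is $O(w^{\gamma-r})$. This tends to $0$ with $w$ because $\gamma>1+r/2\ge r$.

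*Step 3: the density vanishes.* Choose $\chi_0\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$, and put $K_\omega=\chi_0((\theta-\theta')\cdot e/\omega)$. By Fourier inversion, $K_\omega$ is a superposition of products $a(g)a'(g')$ with $|a|=|a'|=1$. Its total weight does not depend on $\omega$. So Lemma 1 applies to $K_\omega$ and $1-K_\omega$, uniformly in $\omega$.

Fix $\omega$. By (7), for small $h$ we have $K_\omega=1$ on all close pairs, and also on the diagonal. Hence
$$0=2\pi\iint(1-K_\omega)\varphi_\delta(M)\,d\mu_h\,d\mu_h=\int\hat\varphi(\delta\xi)\iint(1-K_\omega)e^{i\xi M}\,d\mu_h\,d\mu_h\,d\xi .$$
By Lemma 1 and the decay of $\hat\varphi$, the range $\Xi\le|\xi|\le2\Xi$ contributes at most a constant times
$$(1+\delta\Xi)^{-\gamma}\,\Xi^{d/2}\max(1/\Xi,\delta)^\gamma\le\Xi^{d/2-\gamma}.$$
We may therefore let $h\to0$, which gives
$$\int\!\!\iint e^{i\xi M}\,d\mu\,d\mu\,d\xi=\int\!\!\iint K_\omega e^{i\xi M}\,d\mu\,d\mu\,d\xi .$$
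Now let $\omega\to0$. The inner integral on the right tends to $0$ boundedly, because $\theta\cdot e$ has no atoms. The tails in $\xi$ are uniformly small by Lemma 1. So the left side is $0$. It equals $2\pi$ times the density of $M$ at $0$, which contradicts Lemma 3. ∎

## Appendix B. The Completion Scheme

We use the notation of Section 4.1, with $d\in\{2,3,4\}$.

**Lemma 4.** *For every $\kappa>0$, $\sum_lq_l=O_\kappa(\eta^{-d/(d+2)-\kappa})$.*

*Proof.* Put $k_0=\eta^{-d/(d+2)}$. Indices with $\rho_l\ge1/k_0$ contribute at most $k_0$. Divide the others into $O(\log(1/\eta))$ classes $E$, on each of which $\rho\le\rho_l<2\rho$ for some $\rho<1/k_0$.

For $l\in E$, there is a vertex $x$ such that both points $x\pm2\rho\lambda_l$ lie outside $\mathcal Z+\eta B$. Let $H_0(Q)=\sum_i(u_i\cdot Q)_+$ be the support function of $\mathcal Z$. Separation gives vectors $Q^\pm$ with $\lambda_l\cdot Q^\pm=\pm1$ and
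$$H_0(Q^\pm)-x\cdot Q^\pm+\eta|Q^\pm|<2\rho .$$
In particular, $|Q^\pm|\le2/(k_0\eta)$.

Put $p_l=(Q^++Q^-)/2$ and $\Delta_l=(Q^+-Q^-)/2$. Add the two inequalities and use $x\cdot p_l\le H_0(p_l)$. The identity $(s+t)_++(s-t)_+-2s_+=(|t|-|s|)_+$ gives
$$\sum_i|u_i|\,\big(|\lambda_i\cdot\Delta_l|-|\lambda_i\cdot p_l|\big)_+<4\rho .$$

Give index $i$ weight $|u_i|$, and draw an arrow $l\to i$ when the bracket exceeds $1/10$. Every $l$ has a loop, and its out-neighbors weigh at most $40\rho$. By weighted averaging, every nonempty subset of $E$ contains an index whose in-neighbors in that subset weigh at most $40\rho$. Repeatedly select such an index and delete all its neighbors. This selects at least $\sum_{l\in E}|u_l|/(80\rho)$ indices with no arrows between them.

Multiplying their $p_l$ and $\Delta_l$ by $h=k_0\eta/2$ gives an $h$-isolated family. By Theorem 3,
$$\sum_{l\in E}q_l\le\sum_{l\in E}|u_l|/\rho\lesssim h^{-d/2-\kappa}.$$
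Since $h=\eta^{2/(d+2)}/2$, summing over the classes proves the lemma. ∎

**Lemma 5.** *In each round, conditionally on the current vertex, $\Pr(Y\notin LK)\le\eta^2$.*

*Proof.* The support function of $K$ is $H(Q)=\sum_l(v_l\cdot Q)_++\eta|Q|$. Put $y_l=v_l/q_l=\pm\rho_l\lambda_l$. For $l\in J$ we have $y_l\notin K$, so $-y_l\in K$ by the definition of $\rho_l$.

We claim that $m:=\sum_{l\in J}q_l\le1$. Otherwise, the seminorm $\|Q\|=\sum_{l\in J}q_l|y_l\cdot Q|$ satisfies
$$\|Q\|\le H(Q)+mH(Q)\le2mH(Q).$$
Take an Auerbach basis $(Q_s)$ modulo its kernel. It has at most $d$ members, each of seminorm $1$, and the coordinates of any $Q$ are at most $\|Q\|$ in absolute value. Since $\sum_{l\in J}q_l\sum_s|y_l\cdot Q_s|\le d$, some $l\in J$ satisfies
$$|y_l\cdot Q|\le(d/m)\|Q\|\le2dH(Q)\quad\text{for all }Q .$$
This means $y_l\in2dK$, a contradiction. The claim follows.

For every $f$ and $Q$,
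$$Y\cdot Q\le H(Q)+\sum_{l\in A\setminus J}(y_l\cdot Q)_++\sum_{l\in A\cap J}(-y_l\cdot Q)_+ .$$
The random terms are independent and lie in $[0,2dH(Q)]$. By the claim, their total mean is at most $2H(Q)$. Chernoff's bound gives
$$\Pr\big(Y\cdot Q>(1+2ds)H(Q)\big)\le e^{1-s}.$$
Take a union bound over an $\eta/10$-net of the unit sphere. With probability at least $1-\eta^2$, we get $Y\cdot Q\le LH(Q)/2$ throughout the net. Since $\eta B\subseteq K\subseteq2B$, this implies $|Y|\le3L/2$, and then $Y\cdot Q\le LH(Q)$ for every unit vector $Q$. ∎

**Proposition 1.** *For $d\in\{2,3,4\}$, $\kappa>0$ and $\varepsilon\in(0,1/2)$, there is a completion scheme with bias at most $\varepsilon$ that always reads $O_\kappa(\varepsilon^{-d/(d+2)-\kappa})$ entries.*

*Proof.* First ignore the cap on the sample size. Let $x_f=\sum_lf_lu_l$. In a round starting at $x$, we have $\mathbb EY=x_f-x$ and
$$\mathbb E|Y|^2\le1+\sum_l|u_l|\rho_l\le3 .$$
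The projection moves $x+Y/L$ by at most $\eta$ if $Y\in LK$, and always by at most $|Y|$. By Lemma 5 and Cauchy–Schwarz, its expected displacement is at most $3\eta$. Successive vertices $x,x'$ therefore satisfy
$$|\mathbb Ex'-x_f|\le(1-1/L)\,|\mathbb Ex-x_f|+3\eta .$$
The final bias is at most $\eta+3L\eta$. By Chernoff's bound, the cap is exceeded with probability at most $\eta$, which adds at most $\eta$ to the bias. Take $\eta$ to be a small multiple of $\varepsilon/\log(1/\varepsilon)$, and apply Lemma 4 with $\kappa/2$. ∎

## Appendix C. Proof of Theorem 1

Proposition 1 gives the bound on $k$. We prove $\varepsilon$-optimality for a hidden group. For a visible group, the same argument applies with the sums restricted to each group.

Let $X_t\in[-1,1]$ be determined before the gold coin of task $t$ is tossed. By Freedman's inequality [19], with probability $1-O(e^{-c\varepsilon_1^2G})$, the sum $\frac1G\sum_{t\text{ gold}}X_t$ is within $\varepsilon_1$ of both
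$$\frac1T\sum_tX_t\qquad\text{and}\qquad\frac1T\sum_t\mathbb E[X_t\mid\text{earlier tasks}].$$
Indeed, $G$ times either difference is a martingale with bounded increments and total conditional variance at most $G$. Apply this to the $O(n+N)$ sequences
$$1,\qquad w_t\cdot g_t,\qquad\mathbf 1[j_t=j],\qquad\hat y_t[i]\,\mathbf 1[j_t=j],\qquad a_{t,l}\,\mathbf 1[j_t=j].$$
With probability at least $1-\delta/2$, all these estimates hold. There are then at most $2G$ gold tasks. Moreover, $\hat\pi$ and $\hat R$ have error $O(\varepsilon_1)$ for all policies and all mixtures of candidates.

Over at most $2G$ rounds, the learners have regret $O(\sqrt{G\log n})$ and $O(\sqrt{G\log N})$ respectively [17]. Hence, for every $l$ and $S\in\mathcal P$,
$$\lambda_l\cdot\big(\hat R(S)-\hat R(a^l)\big)\le\frac1G\sum_{t\text{ gold}}g_{t,l}+O(\varepsilon_1)\le\frac1G\sum_{t\text{ gold}}w_t\cdot g_t+O(\varepsilon_1).$$

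For the analysis, imagine that all entries $f_l$ are drawn, including those never read. Then $\mathbb Ef_l=S_{t,l}\cdot\hat y_t$. So the conditional mean of $w_t\cdot g_t$ is coordinate $j_t$ of $\mathbb E\sum_l(f_l-a_{t,l})u_l$, which is at most $\varepsilon_1$. We conclude that
$$\lambda_l\cdot R(S)\le\lambda_l\cdot R(a^l)+O(\varepsilon_1)\qquad\text{for all }l\text{ and all }S\in\mathcal P .$$

Since the $\lambda_l$ form a net, every unit vector $\lambda\in W$ satisfies $\lambda\cdot R(S)\le\max_l\lambda\cdot R(a^l)+O(\varepsilon_1)$. By separation, there is a mixture $b$ of candidates such that the projection of $R(b)-R(S)$ onto $W$ has length $O(\varepsilon_1)$.

The vectors that define accuracy and gap lie in $W$, up to an error $O(\varepsilon^2)$ when priors are known. Thus $b$ and $S$ have the same accuracy and gap up to $O(\varepsilon_1)$. If $\operatorname{gap}(S)\le\alpha$, then $b$ is feasible for (1). The optimum of (1) consequently has accuracy at least $\operatorname{acc}(S)-O(\varepsilon_1)$ and gap at most $\alpha+\varepsilon/2+O(\varepsilon_1)$.

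By Hoeffding's inequality and $T\ge G$, rounding changes both quantities by $O(\varepsilon_1)$ with probability at least $1-\delta/2$. Choosing $\varepsilon_1/\varepsilon$ small enough proves the theorem. ∎

## Appendix D. Proof of Theorem 2

*Step 1: points that avoid hyperplanes.* Put $r=d-2$, and fix a totally real number field of large degree $\nu$, viewed inside $\mathbb R$. For a large parameter $X$, consider all pairs $(x,a)$ of the following kind:

- $x$ is an $r$-tuple of algebraic integers of the field, all of whose conjugates have absolute value at most $X$;
- $a$ is an algebraic integer of the field with trace zero, all of whose conjugates have absolute value at most $X^2$.

Lattice point counting gives $m\asymp X^{\nu r+2(\nu-1)}=X^{\nu d-2}$ pairs. To each pair associate $g=(x,\,2x,\,x\cdot x+a)$. With $M$ as in Appendix A,
$$M(g,g')=(x-x')\cdot(x-x')+a-a'.$$
If $x\ne x'$, this number has positive trace. If $x=x'$, it equals $a-a'$. So for distinct pairs it is a nonzero algebraic integer whose conjugates are $O(X^2)$. Its norm is a nonzero integer, which gives $|M|\gtrsim X^{-2(\nu-1)}$.

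For a small constant $c$, multiply $x$ and $\theta$ by $c/X$, and $t$ by $c^2/X^2$. We obtain $m$ triples $(x_i,\theta_i,t_i)$ of size $O(c)$, with intercepts $b_i$, such that
$$|M_{ij}|\ge2h\quad(i\ne j),\qquad h\asymp X^{-2\nu}.$$

*Step 2: directions and task classes.* Order the types as $00,10,01,11$. Let $u$ be the uniform distribution, and put
$$D=(1,-1,0,0),\qquad\lambda^\circ=\sigma+D/2=(-\tfrac12,-\tfrac32,1,1).$$
If the group is visible, take $W=\operatorname{span}(\sigma,D)$. In every setting, $\lambda^\circ$ and $D$ lie in $W$.

Let $v^\circ=(2,0,1,0)$ if $d=2$, and $v^\circ=(3,1,1,2)$ otherwise. Then $\lambda^\circ\cdot v^\circ=0$ and $(D/2)\cdot v^\circ=1$. Extend $\lambda^\circ,D/2$ to a basis of $W$ by vectors $E_1,\dots,E_r$ orthogonal to $v^\circ$. Choose $\lambda^*,E_1^*,\dots,E_r^*\in\mathbb R^4$ so that $(\lambda^*,v^\circ,E_1^*,\dots,E_r^*)$ is biorthogonal to this basis. For $d=2$, choose $\lambda^*=e_{01}$. Define
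$$\lambda_j=\lambda^\circ-\sum_s\theta_{j,s}E_s-b_jD/2,\qquad v_i^\pm=v^\circ+\sum_sx_{i,s}E_s^*+(t_i\pm h)\lambda^* .$$
Then $\lambda_j\cdot v_i^\pm=M_{ij}\pm h$. For small $c$, all $\lambda_j$ are near $\lambda^\circ$ and all $v_i^\pm$ are nonnegative. If $d=2$, the vectors $v_i^\pm$ are supported on group $0$.

*Step 3: a random table.* There are $m$ workers, each represented by $\lceil1/\beta\rceil$ identical copies. Following one worker is thus a feasible policy. Asking any copy counts as asking that worker.

A *class* consists of a fixed answer vector and a vector $v\in\mathbb R_+^4$. The coordinate $v_j$ is the probability that a task has this class and type $j$. For a distribution $p$, put $p^+_{zy}=p_{zy}(1+2y)/4$ and $p^-=p-p^+$.

Tasks in the first half are drawn independently from these classes:

- $cv_i^\pm/m$ for each $i$ and each sign, on which worker $j$ answers $1$ exactly when $\lambda_j\cdot v_i^\pm>0$;
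- $u^+$, on which everyone answ $1$;
- $u^--\sum_{i,\pm}cv_i^\pm/m$, on which everyone answers $0$.

Choose a worker $I$ uniformly at random, and put
$$\lambda=\lambda_I,\qquad p=u-\frac{\lambda\cdot u}{\lambda\cdot D}D .$$
Let $y_I$ be the sum of the vectors $cv_i^\pm/m$ on which worker $I$ answers $1$. Tasks in the second half are drawn independently from two classes:

- $2p^+-u^+-y_I$, on which everyone answers $1$;
- $2p^--u^-+y_I$, on which everyone answers $0$.

For small $c$, the unanimous classes are near $u^\pm$, so both halves define probability distributions. From here on, $o(1)$ denotes convergence to zero in probability as $T\to\infty$.

We have $\pi=p+o(1)$. With known priors, $W$ is orthogonal to $u$, so $p=u$. The table is therefore admissible with probability tending to $1$. Worker $I$ has $R=p^++o(1)$, so her accuracy is $3/4+o(1)$ and her gap is $o(1)$.

Call $\lambda\cdot v$ the *value* of a class $v$. Worker $I$ answers $1$ exactly on the classes of positive value. For the unanimous classes, this follows from $\lambda^\circ\cdot u^+>0>\lambda^\circ\cdot u^-$. These inequalities also hold within each group. So if the group is visible, we may split the classes by group and keep this property.

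*Step 4: what success requires.* We have $\lambda\cdot p=0$, and each true label has probability $1/2$ under $p$. Put $\mu_0=2\sum_zp_{z1}\lambda_{z1}$, which is near $1$. Then $\lambda-\mu_0\sigma$ is a combination, with bounded coefficients, of the vectors $e_{0y}/p_{0y}-e_{1y}/p_{1y}$. For false positive rate parity, $\lambda_{01}=\lambda_{11}$, so only $y=0$ occurs. Hence every labeling satisfies
$$\lambda\cdot R(b)=\mu_0\big(\operatorname{acc}(b)-\tfrac12\big)+O(\operatorname{gap}(b))+o(1).$$
Since $\lambda\cdot p^+=\mu_0/4$ and $\alpha=\varepsilon$, an $\varepsilon$-optimal output must satisfy
$$\lambda\cdot R(b)\ge\lambda\cdot p^+-O(\varepsilon)-o(1).\tag{8}$$

*Step 5: what few labels allow.* Fix the algorithm's random seed. Given $I$ and all its observations, the rows of the table are independent, each conditioned on what was observed about it. Let $\bar\lambda_t$ be the conditional mean of $\lambda[j_t]$. The output is determined by the observations, so Hoeffding's inequality gives
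$$\lambda\cdot R(b)\le\frac1T\sum_t(\bar\lambda_t)_++o(1).$$
By Azuma's inequality, we may replace each $(\bar\lambda_t)_+$ by its expectation given $I$ and the earlier observations. Gold tasks contribute $o(1)$.

For a non-gold task, this expectation is a sum over the possible observations. Each term is the positive part of the total value of the classes producing that observation. The sum is at most the sum of all positive class values, whose average over the two halves is $\lambda\cdot p^+$.

Now suppose that worker $I$ is not asked on a first-half task. If the group is visible, this refers to the workers who would be asked for group $0$. The classes $cv_I^+/m$ and $cv_I^-/m$ then give the same observation, since $|M_{Ij}|\ge2h$ for $j\ne I$. Their values are $\pm\zeta$, where $\zeta=ch/m$. The expectation therefore drops by at least $\zeta$.

The first half is independent of $I$. If $k\le m/4$, Markov's inequality shows that, with probability at least $1/2$, worker $I$ is missed on at least half of its tasks. In that event,
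$$\lambda\cdot R(b)\le\lambda\cdot p^+-\zeta/4+o(1).$$
This contradicts (8) when $\zeta$ is a sufficiently large multiple of $\varepsilon$. Since $\zeta\asymp X^{-(\nu(d+2)-2)}$, we can choose $X$ so that this holds with
$$m\asymp\varepsilon^{-\frac{\nu d-2}{\nu(d+2)-2}} .$$
For $\nu$ large and $\varepsilon$ small, $m/4\ge\varepsilon^{-d/(d+2)+\kappa}$. Averaging over the random table gives an admissible table with failure probability at least $1/2-o(1)$. ∎
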